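\documentclass[11pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[title]{appendix}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\trieq}{\triangleq}
\DeclareMathOperator{\dv}{div}

\title{Frozen Beliefs: Long-Horizon Equilibrium Portfolios for Smooth Ambiguity
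Preferences over Finitely Many Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies whether Bayesian learning removes the effect of smooth ambiguity aversion on a
time-consistent investor. The drifts of $d$ stocks are given by one of finitely many models, and the
ambiguity function is a power with exponent $\alpha>1$. For large $\alpha$, and uniformly over long
horizons, the equilibrium is close to the constant maxmin portfolio, which uses no data. For CRRA utility
with relative risk aversion above one, this holds on average over the true drift. For CARA utility and
nondegenerate models, it holds for the wealth path under each true drift, and the ambiguity-adjusted belief
freezes at a value that depends on neither the data nor the prior weights. In both cases, unless the maxmin
portfolio is the Merton portfolio of one of the models, a single strategy beats the equilibrium under every
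model by an amount linear in the horizon. For two models and CARA utility, we find for every $\alpha>1$ the
exact condition for a linear loss and, under that condition, the limiting strategy in closed form.
\end{abstract}

\section{Introduction}

Expected returns are the least known input of the portfolio problem of \citet{Merton}. If they are
constant, prices eventually reveal them, and a Bayesian investor takes this into account; see, e.g.,
\citet{KZ}. An investor with the smooth ambiguity preference of \citet{KMM05} also dislikes not knowing the
drift $Z$. At time $t$ she ranks terminal payoffs by
\begin{equation}\label{kmm}
\E\left[\left.\phi\left(\E[U(X_T)\mid \mathcal F^S_t,Z]\right)\right|\mathcal F^S_t\right],
\end{equation}
where $\mathcal F^S_t$ is the price history and $\phi$ is concave. These rankings are time-inconsistent.
\citet{GLX} introduce equilibrium strategies for \eqref{kmm}, in the sense of \citet{Strotz} and
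\citet{BKM}. They prove a verification theorem and solve the case of a Gaussian prior and CARA utility.

This paper asks whether such an investor ever benefits from what she learns. We take the setting most
favorable to learning. There are finitely many models, so the posterior finds the true one exponentially
fast, and the information is free and does not depend on her actions. One may expect ambiguity to matter
only during a short initial period. We show that it can matter during almost the whole horizon, however long
the horizon is.

Throughout, $\phi(u)=-\frac1\alpha(-u)^\alpha$ with $\alpha>1$. Let $z_1,\dots,z_n\in\R^d$ be the candidate
market prices of risk, and let $z^*$ be the point of their convex hull nearest to the origin. The Merton
portfolio of $z^*$ is called the \emph{constant maxmin portfolio}. Our results are the following.
\begin{itemize}
\item For CRRA utility with relative risk aversion above one and \emph{any} finite prior, the equilibrium
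approaches the constant maxmin portfolio as $\alpha\to\infty$, at a rate that \emph{does not depend on the
horizon $T$} (Theorem \ref{thm:crra}). The estimate for the portfolio is an average over the true drift. The
resulting upper bound on the certainty equivalent holds for each true drift.

\item For CARA utility, nondegenerate models, a fixed large $\alpha$ and long horizons, the
ambiguity-adjusted belief \emph{freezes} (Theorem \ref{thm:cara}). Until the last $O(1/\alpha)$ fraction of
the horizon, it is exponentially close to a probability vector that depends on neither the data nor the prior
weights. Under each true drift, the wealth path stays within $O(T/\alpha)$ in mean of that of the constant
maxmin portfolio.

\item In both cases, if $z^*$ is not one of the models and $\alpha$ and $T$ are large, one strategy beats the
equilibrium \emph{under every model} by an amount proportional to $T$ (Corollary \ref{cor:dom}). If $z^*$ is
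one of the models, the ex ante loss relative to commitment is bounded.

\item For two models and CARA utility, we treat \emph{every} $\alpha>1$ (Theorem \ref{thm:two}). The ex ante
loss is linear in $T$ if and only if
$$\big||z_2|^2-|z_1|^2\big|<(1-1/\alpha)\,|z_2-z_1|^2 .$$
In this case the frozen belief spreads backward from the terminal date between two Fisher--KPP fronts. We
obtain the loss rate, the limiting portfolio, and the date at which the investor finally adopts the true
Merton portfolio.
\end{itemize}
The main tools are a balance law for the relative entropy of the adjusted belief, equation \eqref{entropy},
and an extinction lemma for this law. For more than two models, we do not identify how large $\alpha$ must be.

The closest works are the following. \citet{GGX} extend the Gaussian solution of \citet{GLX} to open-loop
equilibria for CRRA utilities. \citet{BMS} study time-consistent deterministic strategies. \citet{BM} solve the
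pre-commitment problem with learning and show that, over long horizons, an investor more risk averse than the
logarithmic one starts from the Merton portfolio of the model with the smallest $|z_i|$. In our results the convex hull takes the place of
the set of models. A convex set of drifts is natural for the recursive multiple priors of \citet{CE} and
\citet{ES}, where the drift may change at every instant. Here it appears although the investor knows that the
drift is constant. For recursive smooth preferences, in contrast, the effect of ambiguity fades with learning
\citep{KMM09} and in the Brownian limit \citep{Skiadas}.

It is known that ambiguity averse agents may reject free information; see \citet{AW} and
\citet{Siniscalchi}. \citet{ACM} study distortions in costly information acquisition, and \citet{CLL} obtain
incomplete learning when nature chooses the precision of the signals. In our model the signals are free and
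identify the truth. To our knowledge, the freezing of the adjusted belief and the long-horizon results above are
new.

The paper is organized as follows. Section 2 sets up the problem and Section 3 constructs the equilibrium.
Section 4 treats any number of models. Section 5 gives the closed-form limit for two models, which Section 6
illustrates. The proofs are in the appendices.

\section{Problem Formulation}

\subsection{Financial Market}

There are $d$ stocks and a bond, whose price is normalized to one. The stock prices satisfy
$$\frac{\rd S^j_t}{S^j_t}=(\sigma\,\rd Y_t)^j,\qquad Y_t=Zt+W_t,\qquad t\in[0,T],$$
where $\sigma$ is an invertible constant matrix and $W$ is a $d$-dimensional Brownian motion. The market price
of risk $Z$ is independent of $W$ and takes distinct values $z_1,\dots,z_n$ with prior probabilities
$\mu_1,\dots,\mu_n>0$. The investor (she) observes only the prices, or equivalently $Y$. Her posterior at time
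$t$ is $p(t,Y_t)$, where
$$p_i(t,y)\trieq\frac{\mu_ie^{z_i\cdot y-|z_i|^2t/2}}{F(t,y)},\qquad
F(t,y)\trieq\sum_j\mu_je^{z_j\cdot y-|z_j|^2t/2}.$$
The posterior mean is $\hat z\trieq\sum_ip_iz_i$. For any $z\in\R^d$, $\E^z$ is the expectation under which $Y$
has drift $z$. Subscripts indicate the initial state.

\subsection{Trading Strategies}

We treat two classes of utility functions at once.
\begin{description}
\item[CARA.] The absolute risk aversion is $k>0$. Let $\eps=0$, let $X$ be $k$ times the wealth, and let $\pi$
be $k\sigma^\top$ times the vector of amounts invested.
\item[CRRA.] The relative risk aversion is $\gamma>1$. Let $\eps=1/(\gamma-1)$, let $X$ be $\gamma-1$ times
the logarithm of wealth, and let $\pi$ be $(\gamma-1)\sigma^\top$ times the vector of proportions invested.
\end{description}
In both cases the utility is a positive multiple of $U(X_T)=-e^{-X_T}$, and
\begin{equation}\label{wealth}
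\rd X^\pi_t=\pi_t\cdot\rd Y_t-\frac\eps2|\pi_t|^2\rd t .
\end{equation}
A feedback strategy $\pi_t=\pi(t,X^\pi_t,Y_t)$ is \emph{admissible} if $\pi$ is bounded, right-continuous in
$t$, and Lipschitz in $(x,y)$ uniformly in $t$. The set of these strategies is $\Pi$.

\subsection{Smooth Ambiguity Preference and Equilibrium Strategies}

Let $\phi(u)=-\frac1\alpha(-u)^\alpha$ with $\alpha>1$, and let $\theta\trieq1-1/\alpha\in(0,1)$. The objective
\eqref{kmm} is
$$J(t,x,y,\pi)\trieq\sum_ip_i(t,y)\,\phi\left(\E^{z_i}_{t,x,y}[U(X^\pi_T)]\right).$$
We use the equilibrium notion of \citet{GLX}.

\begin{definition}[Equilibrium Strategy]
A strategy $\pi^*\in\Pi$ is an equilibrium if, for all $t<T$, $x$, $y$ and $\pi\in\Pi$,
$$\limsup_{h\to0^+}\frac{J(t,x,y,\pi_{t,h})-J(t,x,y,\pi^*)}{h}\le0,$$
where $\pi_{t,h}$ equals $\pi$ on $[t,t+h)$ and $\pi^*$ at all other times.
\end{definition}

Welfare is measured at time $0$, with $X_0=0$ and $Y_0=0$. The certainty equivalent under the drift $z$ and
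the ex ante certainty equivalent are
$$\CE^z(\pi)\trieq-\log\E^z\big[e^{-X^\pi_T}\big],\qquad
\CE(\pi)\trieq-\frac1\alpha\log\sum_i\mu_ie^{-\alpha\CE^{z_i}(\pi)}.$$
Then $J(0,0,0,\pi)=\phi(U(\CE(\pi)))$, so the value under commitment is $\sup_{\pi\in\Pi}\CE(\pi)$. Also,
\begin{equation}\label{cemin}
\min_i\CE^{z_i}(\pi)\le\CE(\pi)\le\min_i\Big\{\CE^{z_i}(\pi)+\frac1\alpha\log\frac1{\mu_i}\Big\}.
\end{equation}
For CRRA utility these quantities are in logarithmic scale, so a loss linear in $T$ is an exponentially small
factor in wealth.

\section{The Equilibrium System}

Let $\Lc\trieq\partial_t+\frac12\Delta_y$ and
$H_i(\xi,\pi)\trieq\frac12|\xi+z_i-\pi|^2+\frac\eps2|\pi|^2-\frac12|z_i|^2$. If the expected utility under
model $i$ has the form $-e^{-x+f_i(t,y)}$, the equations in the verification theorem of \citet{GLX} become
\begin{equation}\label{system}
\begin{cases}
\Lc f_i+H_i(\nabla f_i,\pi^*)=0,\qquad f_i(T,\cdot)=0,\qquad i=1,\dots,n,\\[4pt]
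\displaystyle\pi^*=\frac1{1+\eps}\sum_iq_i(z_i+\nabla f_i),\qquad
q_i\trieq\frac{p_ie^{\alpha f_i}}{\sum_jp_je^{\alpha f_j}}.
\end{cases}
\end{equation}
We call $q$ the \emph{adjusted belief} and write $\bar z\trieq\sum_iq_iz_i$. It is the dynamic counterpart of
the distorted prior of \citet{Gollier}. A function of $(t,y)$ is called \emph{regular} if it is smooth and is
bounded together with each of its derivatives.

\begin{proposition}\label{prop:exist}
For all $T>0$, $\alpha>1$ and $\eps\ge0$, system \eqref{system} has a unique regular solution. The strategy
$\pi^*$ is an equilibrium, and it is the only equilibrium that is a regular function of $(t,y)$. Moreover,
$\E^{z_i}_{t,x,y}[U(X_T^{\pi^*})]=-e^{-x+f_i(t,y)}$.
\end{proposition}
\begin{proof} See Appendix \ref{app:exist}. \end{proof}

From now on, ``the equilibrium'' means this $\pi^*$. The decomposition of \citet{GLX} into a myopic demand and
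two hedging demands reads
\begin{equation}\label{decomp}
(1+\eps)\pi^*=\underbrace{\hat z}_{\text{myopic}}+\underbrace{\bar z-\hat z}_{\text{ambiguity of }Z}
+\underbrace{\textstyle\sum_iq_i\nabla f_i}_{\text{risk of }Y}.
\end{equation}

\section{Long Horizons: Any Number of Models}

Recall that $z^*$ is the point of the convex hull of $z_1,\dots,z_n$ nearest to $0$. Thus
$z_i\cdot z^*\ge|z^*|^2$ for all $i$, with equality for at least one $i$. Let
$$\pi^\circ\trieq\frac{z^*}{1+\eps},\qquad\lambda\trieq\frac{|z^*|^2}{2(1+\eps)}.$$
The constant maxmin portfolio $\pi^\circ$ satisfies
\begin{equation}\label{static}
\CE^z(\pi^\circ)=\frac{|z|^2-|z-z^*|^2}{2(1+\eps)}\,T,\qquad\min_i\CE^{z_i}(\pi^\circ)=\lambda T.
\end{equation}
If $0$ is in the convex hull, then $\pi^\circ=0$ means staying out of the market.

In this section, fix any $K\ge\max_i|z_i|$. Constants $C$ and $\alpha_0$ depend on $d$, $\eps$, $K$, the $z_i$
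and the $\mu_i$, but \emph{not on $\alpha$ or $T$}.

\subsection{CRRA Utility}

\begin{theorem}\label{thm:crra}
Assume that $\eps>0$. There is a constant $C$ such that the following hold for all $\alpha>1$ and $T\ge1$.
\begin{description}
\item[(a)] For every $s\in(0,1)$,
$$\int_{|z|\le K}\E^z\left[\frac1T\int_{sT}^T|\pi^*_t-\pi^\circ|^2\rd t\right]\rd z\le\frac{C}{\alpha s^d}.$$
\item[(b)] For every $|z|\le K$, \ $\CE^z(\pi^*)\le\CE^z(\pi^\circ)+C\alpha^{-1/(2d+2)}\,T$.
\item[(c)] $\lambda T\le\CE(\pi^*)\le\big(\lambda+C\alpha^{-1/(2d+2)}\big)T$.
\end{description}
\end{theorem}
\begin{proof} See Appendix \ref{app:crra}. \end{proof}

The point of the theorem is the uniformity in $T$. One may fix $\alpha$ and let $T\to\infty$. At time $sT$ the
investor is then practically certain of the model, but the bounds do not deteriorate.

\subsection{CARA Utility}

Let $I\trieq\{i: z_i\cdot z^*=|z^*|^2\}$.

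\begin{assumption}\label{ass}
The points $z_i$, $i\in I$, are affinely independent, and $z^*=\sum_{i\in I}\omega_iz_i$ with
$\sum_{i\in I}\omega_i=1$ and $\omega_i>0$ for all $i\in I$.
\end{assumption}

This is a general position condition. It holds for Lebesgue almost every $(z_1,\dots,z_n)$ such that
$z^*\ne0$ or $n\le d+1$. It fails if $z^*=0$ and $n>d+1$. For a probability vector $q$ with mean
$\bar z=\sum_iq_iz_i$, let
$$\Gamma(q)\trieq|\bar z|^2+\frac1\alpha\sum_iq_i|z_i-\bar z|^2=\theta|\bar z|^2+(1-\theta)\sum_iq_i|z_i|^2 .$$

\begin{theorem}[Frozen Beliefs]\label{thm:cara}
Assume that $\eps=0$ and that Assumption \ref{ass} holds. There are constants $\alpha_0$ and $C$ such that, for
all $\alpha\ge\alpha_0$ and $T\ge\alpha^2$, $\Gamma$ has a unique minimizer $q^*$, its support is $I$, and the
following hold.
\begin{description}
\item[(a)] $|q(t,y)-q^*|\le Ce^{-(T-t)/C}$ whenever $T-t\ge C(T+|y|)/\alpha$.
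\item[(b)] For every $|z|\le K$, \ $\E^z\big[\sup_{t\le T}|X^{\pi^*}_t-X^{\pi^\circ}_t|\big]\le CT/\alpha$.
\item[(c)] For every $|z|\le K$, \ $\CE^z(\pi^*)\le\CE^z(\pi^\circ)+CT/\alpha$. Moreover,
$\lambda T\le\CE(\pi^*)\le(\lambda+C/\alpha)T$.
\end{description}
\end{theorem}
\begin{proof} See Appendices \ref{app:ext} and \ref{app:cara}. \end{proof}

\begin{remark}
The vector $q^*$ depends only on $\alpha$ and the $z_i$. Since $Y_t$ is of order $T$, assertion (a) applies
along the observed path up to time $(1-O(1/\alpha))T$. During that period the second term of \eqref{decomp}
cancels, up to an exponentially small error, every response of the myopic demand to the data.
\end{remark}

\subsection{The Cost of Time Consistency}

\begin{corollary}\label{cor:dom}
Let $D\trieq\min_i|z_i-z^*|$.
\begin{description}
\item[(a)] Assume that $D>0$, and that either $\eps>0$, or $\eps=0$ and Assumption \ref{ass} holds. There is
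$\alpha_0$ such that, for all $\alpha\ge\alpha_0$ and $T\ge\alpha^2$, some $\hat\pi\in\Pi$ satisfies
$$\CE^{z_i}(\hat\pi)\ge\CE^{z_i}(\pi^*)+\frac{D^2}{4(1+\eps)}\,T\qquad\text{for every }i=1,\dots,n.$$
The strategy $\hat\pi$ depends on neither $\alpha$ nor the $\mu_i$.
\item[(b)] If $D=0$, say $z^*=z_i$, then
$\sup_{\pi\in\Pi}\CE(\pi)-\CE(\pi^*)\le\frac1\alpha\log\frac1{\mu_i}$ for all $\eps\ge0$, $\alpha>1$ and $T>0$.
\end{description}
\end{corollary}
\begin{proof} See Appendix \ref{app:dom}. \end{proof}

In case (a), no prior on the $n$ models and no attitude toward ambiguity would make $\pi^*$ preferable to
$\hat\pi$ at time $0$.

\section{Closed-Form Limit: A Special Case}

Now let $n=2$ and $\eps=0$, and fix any $\alpha>1$. Label the models so that $|z_1|\le|z_2|$, and let
$$\be\trieq z_2-z_1,\qquad\kappa\trieq\frac{|z_2|^2-|z_1|^2}{2|\be|^2}.$$
If $\kappa<\theta/2$, let
$$q_2^*\trieq\frac12-\frac\kappa\theta,\qquad v_1\trieq\frac\theta2-\kappa,\qquad
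v_2\trieq\frac\theta2+\kappa,\qquad
c_i\trieq\theta+\min_{0<l\le1-\theta}\Big(\frac l2+\frac{\theta v_i}{l}\Big).$$

\begin{theorem}\label{thm:two}
As $T\to\infty$, $\sup_{\pi\in\Pi}\CE(\pi)=\frac12|z_1|^2T+O(\sqrt T)$, and the following hold.
\begin{description}
\item[(a)] If $\kappa\ge\theta/2$, then $\CE(\pi^*)=\frac12|z_1|^2T+O(\sqrt T)$.
\item[(b)] If $\kappa<\theta/2$, then each of $\CE(\pi^*)$, $\CE^{z_1}(\pi^*)$ and $\CE^{z_2}(\pi^*)$ equals
$$\frac12|z_1|^2T-\frac12v_1^2\Big(1-\frac\kappa{c_1}\Big)|\be|^2T+O(\sqrt T).$$
\item[(c)] Assume that $\kappa<\theta/2$. Let the state $(t,y)$ vary with $T$ so that $\limsup t/T<1$ and
$$\frac{\be\cdot y/|\be|^2-\kappa T}{T-t}\to u\in\R .$$
Then
$$\big(q_2(t,y),\pi^*(t,y)\big)\to
\begin{cases}
(0,\ z_1)&\text{if }u<-c_1,\\[2pt]
\Big(q_2^*,\ z_1+\big(v_1+\frac{v_1^2}{2c_1}\big)\be\Big)&\text{if }-c_1<u<0,\\[6pt]
\Big(q_2^*,\ z_2-\big(v_2+\frac{v_2^2}{2c_2}\big)\be\Big)&\text{if }0<u<c_2,\\[4pt]
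(1,\ z_2)&\text{if }u>c_2.
\end{cases}$$
\end{description}
\end{theorem}
\begin{proof} See Appendix \ref{app:two}. \end{proof}

\begin{remark}\label{rmk:dates}
Under model $i$, $Y_t/t\to z_i$. Hence, if $\kappa<\theta/2$, the belief is frozen before time $\tau_iT$ and the
investor holds the true Merton portfolio $z_i$ after it, in the limit $T\to\infty$, where
$$\tau_1=\frac{c_1-\kappa}{c_1-\kappa+1/2},\qquad\tau_2=\frac{c_2+\kappa}{c_2+\kappa+1/2}.$$
With one stock, $\kappa<\theta/2$ means that $z_1z_2<0$ and $|z_2|<(2\alpha-1)|z_1|$. With any number of stocks,
it holds for \emph{every} $\alpha>1$ if the two models have the same maximal Sharpe ratio.
\end{remark}

\section{Numerical Examples}

Let $\eps=0$, $n=2$ and $z_1=-z_2$, so that only the sign of the premium is unknown. Then $c_1=c_2=c$, where
$c=2\theta$ for $\alpha\le2$ and $c=\alpha/2$ for $\alpha\ge2$. While her belief is frozen, the investor holds
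the fraction $1-\theta-\theta^2/(4c)$ of the true Merton portfolio. She loses the fraction $\theta^2$ of the
commitment value. The table evaluates these limits.

\begin{center}
\begin{tabular}{lccccc}
\hline
$\alpha$&1.25&1.5&2&4&10\\ \hline
Frozen fraction of the horizon&0.444&0.571&0.667&0.800&0.909\\
Fraction of the Merton portfolio held&0.775&0.625&0.438&0.180&0.060\\
Fraction of the commitment value lost&0.040&0.111&0.250&0.563&0.810\\ \hline
\end{tabular}
\end{center}

It may seem strange that an investor who is practically certain of the sign still gives weight $1/2$ to each
model. The explanation lies in the formula $q_i\propto p_ie^{\alpha f_i}$. Evidence against model $i$ lowers
$p_i$. It also makes her later selves bet against model $i$, which lowers her continuation utility under that
model and raises $f_i$. Both effects are exponential in the evidence, and in the frozen region they cancel. The
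evidence prevails only when too little time remains for the continuation utilities to move further apart.

\begin{appendices}

\section{Some Identities and Bounds}\label{app:id}

We have $\nabla\log F=\hat z$ and $\Lc\log F=-\frac12|\hat z|^2$. Hence
\begin{equation}\label{logp}
|\nabla\log p_i|+|\Lc\log p_i|\le C,\qquad|\log p_i|+|\log F|\le C(1+T+|y|).
\end{equation}
Let $f$ be a regular solution of \eqref{system} on some interval $[t_0,T]$. Let $\nu=\eps/(1+\eps)\in[0,1)$ and
\begin{gather*}
a_i=z_i+\nabla f_i,\qquad\bar a=\sum_iq_ia_i=(1+\eps)\pi^*,\qquad b_i=a_i-\bar a,\\
\Psi=\frac1\alpha\log\sum_ip_ie^{\alpha f_i},\qquad\Phi=\Psi+\frac1\alpha\log F,\qquad
\zeta_i=\frac1\alpha\log q_i=f_i+\frac1\alpha\log p_i-\Psi .
\end{gather*}
The equations in \eqref{system} read
\begin{equation}\label{Lf}
\Lc f_i=\frac12|z_i|^2-Q(a_i),\qquad Q(a)\trieq\frac\nu2|a|^2+\frac{1-\nu}2|a-\bar a|^2 .
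\end{equation}
Differentiating $\Phi=\frac1\alpha\log\sum_i\mu_i\exp(\alpha f_i+z_i\cdot y-|z_i|^2t/2)$ gives
\begin{gather}
\nabla\Phi=\bar a-\theta\bar z,\qquad\nabla\zeta_i=b_i-\theta(z_i-\bar z),\qquad\sum_iq_i\nabla\zeta_i=0,
\label{grad}\\
\Lc\Phi=\sum_iq_i\Big(\Lc f_i-\frac{|z_i|^2}{2\alpha}+\frac\alpha2|\nabla\zeta_i|^2\Big)
=\Rc-\frac\nu2|\bar a|^2,\label{LPhi}
\end{gather}
where $\Rc\trieq\frac12\sum_iq_i\big(\theta|z_i|^2-|b_i|^2+\alpha|\nabla\zeta_i|^2\big)$. Eliminating $b_i$ by
\eqref{grad} and using $\alpha\theta=\alpha-1$, we get
\begin{align}
\Rc&=\frac\theta2\Gamma(q)+\frac{\alpha-1}2\sum_iq_i|\nabla\zeta_i|^2-\theta\sum_iq_i\,z_i\cdot\nabla\zeta_i
\label{R1}\\
&=\frac\theta2|\bar z|^2+\frac{\alpha-1}2\sum_iq_i\Big|\nabla\zeta_i-\frac{z_i-\bar z}\alpha\Big|^2 .\label{R2}
\end{align}
If $\eps=0$, then \eqref{Lf} and \eqref{LPhi} also give
\begin{equation}\label{Lzeta}
\Lc\zeta_i=\frac\theta2|z_i|^2-\frac12|b_i|^2-\Rc .
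\end{equation}

\begin{lemma}\label{lma:psi}
We have $f_i\ge-\frac12|z_i|^2(T-t)$ and $\Psi\le-\lambda(T-t)$. In particular, if $t_0=0$, then
$\CE(\pi^*)=-\Psi(0,0)\ge\lambda T$.
\end{lemma}
\begin{proof}
The first bound follows from $Q\ge0$ and the maximum principle. The vector $w=\theta\bar z+(1-\theta)\hat z$
lies in the convex hull of the $z_i$, and $\bar a=\nabla\Psi+w$. By \eqref{LPhi}, \eqref{R2} and convexity,
$$\Lc\Psi+\nu\Big(w+\frac12\nabla\Psi\Big)\cdot\nabla\Psi
\ge\frac\theta2|\bar z|^2+\frac{1-\theta}2|\hat z|^2-\frac\nu2|w|^2\ge\frac{1-\nu}2|w|^2\ge\lambda .$$
Since $\Psi$ is regular and $\Psi(T,\cdot)=0$, the maximum principle gives the second bound.
\end{proof}

Finally, Girsanov's theorem and Jensen's inequality give, for all $\pi\in\Pi$ and $z,\beta\in\R^d$,
\begin{equation}\label{jensen}
\CE^z(\pi)\le\E^\beta[X^\pi_T]+\frac12|\beta-z|^2T
=\E^\beta\int_0^T\Big(\pi_t\cdot\beta-\frac\eps2|\pi_t|^2+\frac12|\beta-z|^2\Big)\rd t .
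\end{equation}
The choice $\beta=\nu z$ yields Merton's bound
\begin{equation}\label{merton}
\CE^z(\pi)\le\frac{|z|^2T}{2(1+\eps)}.
\end{equation}

\section{Proof of Proposition \ref{prop:exist}}\label{app:exist}

System \eqref{system} has quadratic growth in the gradient; see \citet{LSU} and \citet{XZ} for the general
theory of such systems. We give a direct proof by an a priori bound and the usual rescaling argument. In this
appendix, constants may depend on $\alpha$ and $T$.

The nonlinearity is smooth, and it is bounded with all its derivatives when $(f,\nabla f)$ stays in a bounded
set. The contraction principle and the Schauder estimates therefore give a unique regular solution near $T$. It
can be continued backward as long as $f$ and $\nabla f$ stay bounded. Suppose that it exists on $(t_0,T]$ with
$0\le t_0<T$.

\paragraph{Step 1: $f$ is bounded.} By Lemma \ref{lma:psi}, we only need an upper bound. Let
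$$N=2\log\sum_je^{(f_j+\frac1\alpha\log p_j)/2}=\Psi+2\log\sum_jq_j^{1/(2\alpha)} .$$
Then $\Psi\le N\le2\log n$. Let $r$ be the probability vector proportional to $(q_j^{1/(2\alpha)})_j$, and let
$A=\sum_jr_ja_j$ and $v=(\sum_jr_j|a_j-A|^2)^{1/2}$. Since $q_j\le nr_j$, we have $|A-\bar a|\le\sqrt n\,v$. The
Hessian of $Q$ is the identity, so $\sum_jr_jQ(a_j)=Q(A)+v^2/2$. By \eqref{logp} and \eqref{Lf},
$\nabla N=A+O(1)$ and
$$\Lc N\le-Q(A)-\frac{v^2}2+\frac{(v+C)^2}4+C\le-Q(A)-\frac{v^2}8+C.$$
For $\delta\in[0,1/2]$, let $u=f_i-(1-\delta)N$ and $A'=a_i-\nabla u=(1-\delta)A+O(1)$. Then
$Q(a_i)-Q(A')=\beta\cdot\nabla u$, with $\beta$ bounded on compact subintervals of $(t_0,T]$. Expanding $Q(A')$
around $A$, where $\nabla Q(A)=\nu A+O(v)$, we obtain
\begin{align*}
\Lc u+\beta\cdot\nabla u&\ge(1-\delta)Q(A)-Q(A')+\frac{v^2}{16}-C\\
&\ge\frac{\delta\nu}2|A|^2+\frac{v^2}{16}-C\big(\delta^2|A|^2+\delta|A|v+\delta v^2+\nu|A|+v+1\big).
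\end{align*}
Take $\delta=0$ if $\nu=0$, and $\delta>0$ small otherwise. Then the right-hand side is bounded below. As
$u(T,\cdot)\le0$, the maximum principle gives $u\le C$. Hence $f_i\le C$.

\paragraph{Step 2: $\nabla f$ is bounded.} Suppose not. Choose $t_m\to t_0$ and $y_m$ such that
$M_m=\sup_{[t_m,T]\times\R^d}|\nabla f|\to\infty$ and $|\nabla f(t_m,y_m)|\ge M_m/2$. The functions
$f(t_m+t/M_m^2,y_m+y/M_m)$, their gradients and their images under $\Lc$ are uniformly bounded. By interior
parabolic estimates, a subsequence converges locally, together with the gradients, to a bounded classical solution
$g$ on $[0,\infty)\times\R^d$ of
$$\Lc g_i=-\frac\nu2|\nabla g_i|^2-\frac{1-\nu}2|\nabla g_i-\bar a|^2 .$$
Here $\bar a$ is at each point a convex combination of the $\nabla g_j$, and $|\nabla g(0,0)|\ge1/2$.

Each $g_i(t,W_t)$ is a bounded supermartingale. Its martingale part is therefore in BMO. It also converges
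almost surely, and the limit is constant because the tail $\sigma$-field of $W$ is trivial. Now
$$\Lc(g_i-g_j)+\beta\cdot\nabla(g_i-g_j)=0,\qquad\beta=\tfrac12(\nabla g_i+\nabla g_j)-(1-\nu)\bar a .$$
The stochastic exponential of a continuous BMO martingale is uniformly integrable
\citep[Theorem 2.3]{Kazamaki}. Under the equivalent measure that gives $W$ the drift $\beta$, the process
$(g_i-g_j)(t,W_t)$ is a bounded martingale with a constant limit. Hence $g_i-g_j$ is constant. It follows that
$\Lc g_1+\frac\nu2|\nabla g_1|^2=0$, and the same argument with $\beta=\frac\nu2\nabla g_1$ shows that $g_1$ is
constant. This contradicts $\nabla g(0,0)\ne0$. Thus the solution exists on $[0,T]$.

\paragraph{Step 3: verification.} Let $\bar\pi(t,y)$ be any regular strategy. By the Feynman--Kac formula, its
expected utility under model $i$ is $-e^{-x+f_i}$, where $f_i$ is the unique regular solution of
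$\Lc f_i+H_i(\nabla f_i,\bar\pi)=0$, $f_i(T,\cdot)=0$. Define $q$ and $\Psi$ from this $f$. For $\pi\in\Pi$, let
$\pi_{t,h}$ be the corresponding perturbation of $\bar\pi$. It\^o's formula and dominated convergence give
$$\lim_{h\to0^+}\frac{J(t,x,y,\pi_{t,h})-J(t,x,y,\bar\pi)}h
=e^{\alpha(\Psi-x)}\sum_iq_i\big[H_i(\nabla f_i,\bar\pi)-H_i(\nabla f_i,\pi)\big].$$
So $\bar\pi$ is an equilibrium if and only if it minimizes $\sum_iq_iH_i(\nabla f_i,\cdot)$ at every point. This
is the second line of \eqref{system}. \qed

\section{Proof of Theorem \ref{thm:crra}}\label{app:crra}

Choose a probability vector $\omega$ with $\sum_i\omega_iz_i=z^*$. By Lemma \ref{lma:psi},
$$k_i\trieq-\lambda(T-t)-\frac1\alpha\log p_i-f_i=-\lambda(T-t)-\Psi-\zeta_i\ge0 .$$
Expanding $H_i$ around $\pi^\circ$ and using $(1+\eps)\pi^\circ=z^*$, we find
$$\lambda+\sum_i\omega_iH_i(\nabla f_i,\pi^*)
=\sum_i\omega_i\Big[(z_i-\pi^\circ)\cdot\nabla f_i+\frac12|\nabla f_i-\pi^*+\pi^\circ|^2\Big]
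+\frac\eps2|\pi^*-\pi^\circ|^2 .$$
By \eqref{logp}, $\Lc k_i=\lambda+H_i(\nabla f_i,\pi^*)+O(1/\alpha)$ and $\nabla k_i=-\nabla f_i+O(1/\alpha)$.
Therefore
\begin{equation}\label{kineq}
\Lc\sum_i\omega_ik_i+\dv\sum_i\omega_ik_i(z_i-\pi^\circ)\ge\frac\eps2|\pi^*-\pi^\circ|^2-\frac C\alpha .
\end{equation}
Let $\varphi(y)=T^{-d}\exp(-\sqrt{1+|y|^2/T^2})$ and $m(t)=\int\sum_i\omega_ik_i\varphi\,\rd y\ge0$. We have
$|\nabla\varphi|\le\varphi/T$ and $\Delta\varphi\le\varphi/T^2$. Because every $k_i$ is nonnegative,
integration of \eqref{kineq} by parts yields
$$m'(t)+\frac CTm(t)\ge\frac\eps2\int|\pi^*-\pi^\circ|^2\varphi\,\rd y-\frac C\alpha .$$
By \eqref{logp}, $m(T)\le CT/\alpha$. Multiplying by $e^{Ct/T}$ and integrating over $[0,T]$, we get
\begin{equation}\label{L2}
\int_0^T\!\!\int|\pi^*-\pi^\circ|^2\varphi\,\rd y\,\rd t\le\frac{CT}\alpha .
\end{equation}

Let $G_t$ be the density of $W_t$. For $|z|\le K$ and $t\le T$ we have $e^{|y|/T}\le e^Ke^{|y-zt|/T}$. Hence,
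for $t\in[sT,T]$,
$$\int_{|z|\le K}G_t(y-zt)\,\rd z\le e^Ke^{-|y|/T}\,t^{-d}\,\E\big[e^{|W_t|/T}\big]\le Cs^{-d}\varphi(y).$$
Together with \eqref{L2}, this proves (a).

For (b), apply \eqref{jensen} with $\beta=z-\pi^\circ+\xi$, where $|\xi|\le s$. Since $\eps>0$, the integrand is
at most $C$; we use this bound for $t\le sT$. By concavity in $\pi$, it is also at most
$$\frac1T\CE^z(\pi^\circ)+\frac12|\xi|^2+C|\pi^*_t-\pi^\circ| .$$
Average over $\xi$ in the ball of radius $s$. By the Cauchy--Schwarz inequality and (a), with $K$ replaced by
$2K+1$,
$$\CE^z(\pi^*)-\CE^z(\pi^\circ)\le CT\big(s+\alpha^{-1/2}s^{-d}\big).$$
The choice $s=\alpha^{-1/(2d+2)}$ gives (b). Assertion (c) follows from (b), \eqref{cemin}, \eqref{static} and
Lemma \ref{lma:psi}. \qed

\section{An Extinction Lemma}\label{app:ext}

\begin{lemma}\label{lma:ext}
Given $c_0,C_0>0$, there are $\delta,C>0$, depending only on $(d,c_0,C_0)$, with the following property. Let a
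function $\rho\ge0$ and a vector field $\Jc$ be smooth on $[0,L]\times\R^d$, with bounded derivatives of first
and second order. Assume that
\begin{gather}
\Lc\rho+\dv\Jc\ge c_0\min(1,\rho),\qquad|\Jc|\le C_0\rho,\label{ext1}\\
\Lc\rho\ge\tfrac18|\nabla\rho|^2-C_0 .\label{ext2}
\end{gather}
If $\rho(L,y)\le\delta(L+|y|)$ for all $y$, then $\rho(0,0)\le Ce^{-L/C}$.
\end{lemma}

\begin{proof}
Fix $\iota>0$ with $C_0\iota+\iota^2/2\le c_0/4$. For $y_1\in\R^d$ and $M\ge1$, let
$$\varphi(y)=M^{-d}\exp\Big(-\iota\sqrt{1+|y-y_1|^2/M^2}\Big),\qquad m(t)=\int\rho(t,y)\varphi(y)\,\rd y .$$

\paragraph{Step 1: decay of the mean.} Let $A\ge1$. Suppose that, for $t\in[s,s']$,
\begin{equation}\label{box}
\rho\le2M\ \text{ if }|y-y_1|\le AM,\qquad\rho\le2|y-y_1|\ \text{ otherwise}.
\end{equation}
Then $m\le CM$, and $\min(1,\rho)\ge\rho/(2M)$ on the ball. Also, $|\nabla\varphi|\le\iota\varphi/M$ and
$\Delta\varphi\le\iota^2\varphi/M^2$. By \eqref{ext1},
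$$m'\ge\frac{c_0}{2M}\int_{|y-y_1|\le AM}\rho\varphi\,\rd y-\frac{c_0}{4M}m
\ge\frac{c_0}{4M}\big(m-CMe^{-A/C}\big).$$
Hence
\begin{equation}\label{mean}
m(t)\le e^{-(s'-t)/(CM)}m(s')+CMe^{-A/C},\qquad t\in[s,s'].
\end{equation}

\paragraph{Step 2: from the mean to a point.} By \eqref{ext2}, $\Lc e^{-\rho/4}\le\frac{C_0}4e^{-\rho/4}$. Thus,
for $0<h\le\min(M,L-s)$,
$$e^{-\rho(s,y_1)/4}\ge e^{-C_0h/4}\,\E\big[e^{-\rho(s+h,\,y_1+W_h)/4}\big].$$
Change the law of $W_h$ to the centered Gaussian law with variance $\max(h,h^2)$ in each coordinate, and apply
Jensen's inequality. The relative entropy of the new law is at most $dh/2$, and its density, centered at $y_1$,
is at most $C(M/h)^d\varphi$. With $C_1=C_0+2d$, we obtain
\begin{equation}\label{point}
\rho(s,y_1)\le C_1h+C(M/h)^d\,m(s+h).
\end{equation}

\paragraph{Step 3: a barrier.} Let $\Theta(t,y)=1+(t+|y|)/(2A)$. We claim that $\rho<\Theta$ if $A$ is large
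and then $\delta$ is small. First, $\rho(L,\cdot)\le2A\delta\,\Theta(L,\cdot)$. By \eqref{ext2},
\begin{equation}\label{crude}
\rho(t,y)\le C_0(L-t)+\E[\rho(L,y+W_{L-t})].
\end{equation}
So, for $2A\delta<1$, the set $\{\rho\ge\Theta\}$ is compact and does not meet $t=L$. Suppose that it is not
empty, and let $(s,y_1)$ be a point of it with the largest time. Let
$$M=\Theta(s,y_1)=\rho(s,y_1),\qquad s'=\min(L,s+AM),\qquad h=M/(4C_1).$$
On $[s,s']$ we have $\rho\le\Theta\le\frac32M+|y-y_1|/(2A)$, so \eqref{box} holds.

If $s+h>L$, then \eqref{crude} gives $M\le M/4+CA\delta M$. Otherwise $s+h\le s'$. Either $s'=L$ and
$m(s')\le CA\delta M$, or $s'-s-h\ge AM/2$. In both cases \eqref{mean} and \eqref{point} give
$$M\le M/4+CM\big(e^{-A/C}+A\delta\big).$$
The constants do not depend on $A$ or $\delta$. We reach a contradiction by taking $A$ large and then $\delta$
small. In particular, $\rho(0,0)\le1$.

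\paragraph{Step 4: exponential decay.} Divide this $\delta$ by $4$. For $t\le L/2$ and $|y|\le L$ we have
$L+|y'|\le4(L-t+|y'-y|)$, so Step 3 applies with the origin moved to $(t,y)$. Hence $\rho\le1$ at all such
points. We may assume $L\ge4$. Since also $\rho<\Theta$, condition \eqref{box} holds on $[0,L/2]$ with $y_1=0$,
$M=1$, and $L$ in place of $A$. By \eqref{mean}, $m\le Ce^{-L/C}$ on $[0,1]$. Then \eqref{point} gives
$\rho(0,0)\le C_1h+Ch^{-d}e^{-L/C}$ for all $h\in(0,1]$. Choose $h^{d+1}=e^{-L/C}$.
\end{proof}

\section{Proof of Theorem \ref{thm:cara}}\label{app:cara}

Throughout, $\eps=0$ and $\alpha\ge2$ is large. Positive constants $c_0$ and $C$ do not depend on $\alpha$ or
$T$.

\paragraph{Step 1: the minimizer of $\Gamma$.} Set $\omega_j=0$ for $j\notin I$. By Assumption \ref{ass},
$\omega$ is the only probability vector with mean $z^*$. So minimizers $q^*$ of $\Gamma$ converge to $\omega$ as
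$\alpha\to\infty$. Let $m^*=\sum_iq_i^*z_i$. The partial derivatives
$\partial_i\Gamma(q^*)=2\theta m^*\cdot z_i+|z_i|^2/\alpha$ take their smallest value on the support of $q^*$,
and they converge to $2z^*\cdot z_i$. Hence, for large $\alpha$, the support is $I$, $q_i^*\ge c_0$ on $I$, and
$$\Gamma(q)-\Gamma(q^*)\ge\theta|\bar z-m^*|^2+c_0\sum_{j\notin I}q_j
\qquad\text{for every probability vector }q.$$
The linear map $x\mapsto(\sum_ix_iz_i,\sum_ix_i,(x_j)_{j\notin I})$ is injective on $\R^n$. Therefore
\begin{equation}\label{coercive}
\Gamma(q)-\Gamma(q^*)\ge c_0\,\Xi,\qquad\Xi\trieq|q-q^*|^2+\sum_{j\notin I}q_j ,
\end{equation}
and $q^*$ is unique. The first-order conditions give $(m^*-z^*)\cdot(z_i-z_j)=O(1/\alpha)$ for $i,j\in I$, and
$m^*-z^*$ is in the span of these differences. Thus
\begin{equation}\label{close}
|m^*-z^*|+\Big|\frac\theta2\Gamma(q^*)-\lambda\Big|\le\frac C\alpha .
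\end{equation}

\paragraph{Step 2: the entropy balance.} Relative entropy is the classical Lyapunov function of replicator
dynamics \citep{HS}, and we use it in a similar role. Let
$$\rho_i=\frac1\alpha\Big(q_i^*\log\frac{q_i^*}{q_i}-q_i^*+q_i\Big)\ge0,\qquad
\rho=\sum_i\rho_i=\frac1\alpha\sum_{i\in I}q_i^*\log\frac{q_i^*}{q_i},$$
with $0\log0=0$. Let $b_i^*=\theta(z_i-m^*)$ and $\Jc=\sum_i\rho_ib_i^*$. Then $|\Jc|\le C\rho$ and
$\nabla\rho_i=(q_i-q_i^*)\nabla\zeta_i$. By \eqref{Lzeta},
$$\Lc\rho=\frac12\sum_iq_i^*\big(|b_i|^2-\theta|z_i|^2\big)+\Rc .$$
We have $b_i-b_i^*=\nabla\zeta_i-\theta(\bar z-m^*)$ and $\sum_iq_i^*b_i^*=0$. Hence
$$\frac12\sum_iq_i^*\big(|b_i|^2-\theta|z_i|^2\big)
=\frac12\sum_iq_i^*|b_i-b_i^*|^2+\sum_iq_i^*b_i^*\cdot\nabla\zeta_i-\frac\theta2\Gamma(q^*).$$
By \eqref{grad}, the last term of \eqref{R1} equals $-\sum_iq_ib_i^*\cdot\nabla\zeta_i$. Adding these
expressions gives the identity
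\begin{equation}\label{entropy}
\Lc\rho+\dv\Jc=\Pc\trieq\frac\theta2\big(\Gamma(q)-\Gamma(q^*)\big)+\frac12\sum_iq_i^*|b_i-b_i^*|^2
+\frac{\alpha-1}2\sum_iq_i|\nabla\zeta_i|^2 .
\end{equation}

Let $\chi=\sum_i(q_i-q_i^*)^2/q_i$. Pinsker's inequality and $\alpha\rho_j=q_j$ for $j\notin I$ give
$\Xi\le C\alpha\rho$. The inequality $\log x\le x-1$ gives $\alpha\rho\le\chi$. Moreover, $\chi\le C\Xi$ when
$\Xi$ is small. So $\Xi$, $\min(1,\alpha\rho)$ and $\min(1,\chi)$ are comparable up to constants. In particular,
\eqref{coercive} and \eqref{entropy} imply \eqref{ext1}.

Next, $\sum_iq_i|\nabla\zeta_i|^2\le2\Pc$ and
$$|\nabla\rho|^2\le\sum_iq_i^*|\nabla\zeta_i|^2\le2\sum_iq_i^*|b_i-b_i^*|^2+2\theta^2|\bar z-m^*|^2\le4\Pc .$$
By the Cauchy--Schwarz inequality, $\sum_i|q_i-q_i^*||\nabla\zeta_i|$ is bounded both by $C\sqrt\Pc$ and by
$\sqrt{2\Pc\chi}$. Hence $|\dv\Jc|+|\nabla\rho|\le C\sqrt{\Pc\,\Xi}$, and
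\begin{equation}\label{drifted}
\Lc\rho+z\cdot\nabla\rho\ge\tfrac12\Pc-C\Xi,\qquad|z|\le2K .
\end{equation}
With $z=0$, this implies \eqref{ext2}.

\paragraph{Step 3: proof of (a).} At time $T$ we have $q=p$. By \eqref{logp},
$$\rho(T,y')\le C(T+|y|+|y'-y|)/\alpha\qquad\text{for all }y,y'.$$
This is at most $\delta(T-t+|y'-y|)$ if $\alpha\ge C/\delta$ and $T-t\ge C(T+|y|)/(\delta\alpha)$. Lemma
\ref{lma:ext}, with the origin at $(t,y)$, then gives $\rho(t,y)\le Ce^{-(T-t)/C}$. We may assume
$C/\delta\ge1$, so that $T-t\ge T/\alpha\ge\alpha$ at these points. After enlarging $C$, we get
$\Xi\le C\alpha\rho\le Ce^{-(T-t)/C}$ there. This proves (a).

\paragraph{Step 4: proof of (b) and (c).} Let $|z|\le2K$ and $\mathcal E=(T+|y|)/\alpha\ge1$. Along a path, the
estimate of Step 3 applies except during a final period of length $C(T+\sup_s|Y_s|)/\alpha$. As $\Xi$ is
bounded,
\begin{equation}\label{occupation}
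\E^z_{t,y}\int_t^T\big(\Xi+\sqrt\Xi\big)\rd s\le C\mathcal E .
\end{equation}
It\^o's formula, \eqref{drifted} and $\rho\ge0$ now give $\E^z_{t,y}\int_t^T\Pc\,\rd s\le C\mathcal E$. By
\eqref{R1} and \eqref{close},
$$|\Rc-\lambda|\le\Pc+C\sqrt{\Pc/\alpha}+C/\alpha\le2\Pc+C/\alpha .$$
Hence $\E^z_{t,y}\int_t^T|\Rc-\lambda|\,\rd s\le C\mathcal E$.

The function $\tilde\Phi=\Phi+\lambda(T-t)$ solves $\Lc\tilde\Phi=\Rc-\lambda$ with terminal value
$\frac1\alpha\log F$. The case $z=0$ and \eqref{logp} show that $|\tilde\Phi(t,y)|\le C\mathcal E$. Since
$\pi^*=\nabla\Phi+\theta\bar z$, It\^o's formula gives
$$X^{\pi^*}_t-X^{\pi^\circ}_t=\tilde\Phi(t,Y_t)-\tilde\Phi(0,0)-\int_0^t(\Rc-\lambda)\,\rd s
+\int_0^t(\theta\bar z-z^*)\cdot\rd Y_s .$$
The expected supremum of the absolute value of each of the first three terms is at most $CT/\alpha$. By \eqref{close},
$|\theta\bar z-z^*|\le C(\sqrt\Xi+1/\alpha)$. By \eqref{occupation} and Doob's inequality, the last term
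contributes at most $C(T/\alpha+\sqrt{T/\alpha})\le CT/\alpha$. This proves (b) for all $|z|\le2K$.

Finally, for $|z|\le K$, \eqref{jensen} with $\beta=z-z^*$ and (b) give
$$\CE^z(\pi^*)\le z^*\cdot(z-z^*)T+\tfrac12|z^*|^2T+CT/\alpha=\CE^z(\pi^\circ)+CT/\alpha .$$
The bounds on $\CE(\pi^*)$ follow from \eqref{cemin}, \eqref{static} and Lemma \ref{lma:psi}. \qed

\section{Proof of Corollary \ref{cor:dom}}\label{app:dom}

Assertion (b) follows from \eqref{cemin}, \eqref{merton} and Lemma \ref{lma:psi}. We prove (a).

\paragraph{Case 1: $\eps>0$.} As in \citet{Cover}, divide the initial wealth into $n$ equal parts, and invest
part $i$ in the Merton portfolio $z_i/(1+\eps)$. The resulting $\hat\pi$ is a regular function of $(t,y)$. Its
wealth is at least $1/n$ times that of each Merton portfolio. Hence
$$\CE^{z_i}(\hat\pi)\ge\frac{|z_i|^2T}{2(1+\eps)}-\frac{\log n}\eps
\ge\CE^{z_i}(\pi^\circ)+\frac{D^2T}{2(1+\eps)}-\frac{\log n}\eps .$$
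Theorem \ref{thm:crra}(b) gives the claim.

\paragraph{Case 2: $\eps=0$.} For $w\in\R^d$, let $F_w(y)=\sum_j\exp\big((z_j-w)\cdot y-|z_j-w|^2T/2\big)$ and
$$\pi^w(t,y)=w+\E[\nabla\log F_w(y+W_{T-t})].$$
This strategy is admissible, and $X^{\pi^w}_T=w\cdot Y_T+\log F_w(Y_T)-\E[\log F_w(W_T)]$. Bound $F_w(Y_T)$
below by its $i$-th term, and $F_w(W_T)$ above by $n$ times its largest term. For $T\ge1$ this gives
\begin{equation}\label{bayes}
\CE^{z_i}(\pi^w)\ge\frac T2\Big(|z_i|^2-|z_i-w|^2+\min_j|z_j-w|^2\Big)-C_w\sqrt T .
\end{equation}
Take $\hat\pi=\pi^{z^*}$, and use \eqref{static}, Theorem \ref{thm:cara}(c) and $\sqrt T\le T/\alpha$. \qed

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

In this appendix $T$ is large, and constants may depend on $\alpha$ but not on $T$. The formula for
$\sup_\pi\CE(\pi)$ follows from \eqref{cemin}, \eqref{merton} and \eqref{bayes} with $w=0$.

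\paragraph{Step 1: proof of (a).} Here $\Gamma(q)=|z_1|^2+|\be|^2[(2\kappa-\theta)q_2+\theta q_2^2]\ge|z_1|^2$.
Since $\nabla q_i=\alpha q_i\nabla\zeta_i$, \eqref{R1} gives
$\Rc\ge\frac\theta2|z_1|^2-\frac\theta\alpha\dv\bar z$. Gaussian integration by parts gives
$|\E[\dv\bar z(t,W_t)]|\le C/\sqrt t$. Also, $\E[\log F(T,W_T)]\le-\frac12|z_1|^2T+C\sqrt T$. Therefore
$$\CE(\pi^*)=-\Phi(0,0)=-\frac1\alpha\E[\log F(T,W_T)]+\E\int_0^T\Rc(t,W_t)\,\rd t
\ge\frac12|z_1|^2T-C\sqrt T .$$

\paragraph{Step 2: a scalar equation.} From now on $|\kappa|<\theta/2$. By uniqueness, $f$ depends on $y$ only
through $\be\cdot y$. Introduce the variables
$$s=|\be|^2(T-t)\in[0,|\be|^2T],\qquad x=\be\cdot y-\kappa|\be|^2T+\log(\mu_2/\mu_1),$$
and let $\eta(s,x)=\zeta_2-\zeta_1$. By \eqref{grad}, $b_1=-q_2(\eta_x+\theta)\be$ and
$b_2=q_1(\eta_x+\theta)\be$. So \eqref{Lzeta} gives
\begin{equation}\label{eta}
\eta_s=\frac12\eta_{xx}+\Big(\frac12-q_2\Big)(\eta_x+\theta)^2-\theta\kappa,\qquad
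q_2=\frac{e^{\alpha\eta}}{1+e^{\alpha\eta}},\qquad\eta(0,x)=(1-\theta)x .
\end{equation}
The right-hand side is nonincreasing in $\eta$, so the comparison principle holds for functions with bounded
gradient. The change $(\eta,x,\kappa)\to(-\eta,-x,-\kappa)$ preserves \eqref{eta} and exchanges the two models.
We refer to it as the symmetry.

The bounded function $P=\eta_x$ solves
$$P_s=\tfrac12P_{xx}+(1-2q_2)(P+\theta)P_x-\alpha q_1q_2(P+\theta)^2P .$$
Hence $0\le\eta_x\le1-\theta$. Let $g=\theta v_1$, $l=\min(1-\theta,\sqrt{2g})$ and $\xi=x+c_1s$. Then
$c_1-\theta=l/2+g/l$. Since $q_2(\eta_x+\theta)^2\le e^{\alpha\eta}$, the function $V=e^\eta$ satisfies, in the
variables $(s,\xi)$,
\begin{equation}\label{kpp}
V_s\ge\tfrac12V_{\xi\xi}-(c_1-\theta)V_\xi+(g-V^\alpha)V .
\end{equation}
Thus $V$ is a supersolution of an equation of the type of \citet{KPP}. The two subsolutions in the next step are
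standard for such equations; cf.\ \citet{AW78}.

\paragraph{Step 3: location of the fronts.} We claim that, for some $L=O(T^{1/3})$,
\begin{equation}\label{cone}
\eta\ge-L\ \text{ for }x\ge-c_1s,\qquad\eta\le L\ \text{ for }x\le c_2s .
\end{equation}
By the symmetry and $\eta_x\ge0$, it suffices to bound $\eta$ below on one line $\xi=\text{const}\le0$.

If $l=\sqrt{2g}$, then $c_1-\theta=l$. Let $w=T^{1/3}$ and
$$\underline V=\exp(-4w-s/w^2+l\xi)\cos(\xi/w),$$
restricted to the interval between the two zeros of the cosine nearest to $0$. There $|\xi|\le2w$, so
$\underline V^\alpha\le e^{-2w}\le1/(2w^2)$. Hence $\underline V$ is a subsolution of \eqref{kpp}. It is below
$V$ at $s=0$ and vanishes at the endpoints. Thus $\eta\ge-4w-s/w^2$ on $\xi=0$.

If $l=1-\theta<\sqrt{2g}$, choose $l'$ with $l<l'<\min(2g/l,(1+\alpha)l)$. The linear part of the right-hand
side of \eqref{kpp} annihilates $e^{l\xi}$ and multiplies $e^{l'\xi}$ by $\frac12(l'-l)(l'-2g/l)<0$. For large
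$B\ge1$, the function $e^{l\xi}-Be^{l'\xi}$ is therefore a subsolution on the half-line where it is positive.
This half-line lies in $\xi<0$, and the function is below $V$ at $s=0$. Thus $\eta\ge-C$ on a fixed line
$\xi=\text{const}<0$. This proves \eqref{cone}.

\paragraph{Step 4: behavior away from the fronts.} The function $L+l\xi$ is a supersolution of \eqref{eta}. By
\eqref{cone} and comparison on $x\le0$, we have $\eta\le L+l\xi$ there.

Let $\eta^*$ be the value of $\eta$ at which $q_2=q_2^*$. For small $\iota\in(0,1-\theta)$, let
$$\psi(\xi)=\log\big(1+e^{L+|\eta^*|-\iota\xi}\big).$$
Then $\psi'$ and $\psi''$ are $O(\iota(1-e^{-\psi}))$. If $\eta^*-\psi$ is inserted into \eqref{eta}, the
right-hand side minus the left-hand side is
$$\theta^2(q_2^*-q_2)+O\big(\iota(1-e^{-\psi})\big),\qquad\text{where }q_2^*-q_2\ge(1-e^{-\psi})/C .$$
So $\eta^*-\psi$ is a subsolution for a small $\iota$ that does not depend on $T$. It is below $\eta$ on the
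parabolic boundary of $\{\xi\ge0\}$. Hence $\eta\ge\eta^*-e^{L+|\eta^*|-\iota\xi}$ for $\xi\ge0$. The symmetry
gives the corresponding upper bound in terms of $c_2s-x$.

The function $\eta-\eta^*$ solves a homogeneous linear parabolic equation with bounded coefficients. By the
interior gradient estimate, $\eta_x$ is as small as $\eta-\eta^*$ between the fronts. Let
$b=q_2(\eta_x+\theta)\in[0,1]$. We conclude that, outside strips of width $CT^{1/3}$ around the lines $x=-c_1s$
and $x=c_2s$,
\begin{equation}\label{profile}
(q_2,b)=(q_2^*,v_1)\,\mathbf 1_{\{x>-c_1s\}}+O(1/T)\qquad\text{for }x<c_2s .
\end{equation}

\paragraph{Step 5: proof of (b).} Let $h=f_1+\frac12|z_1|^2(T-t)$. By \eqref{Lf} and $\pi^*=a_1-b_1$,
\begin{equation}\label{heq}
h_s=\tfrac12h_{xx}+\tfrac12b^2,\qquad h(0,\cdot)=0,\qquad\pi^*=z_1+(h_x+b)\be .
\end{equation}
The state $(t,y)=(0,0)$ corresponds to $s_0=|\be|^2T$ and $x_0=-\kappa s_0+O(1)$, where $0\le\kappa<c_1$. With a
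scalar Brownian motion $w$,
$$h(s_0,x_0)=\frac12\E\int_0^{s_0}b^2(s_0-r,x_0+w_r)\,\rd r .$$
By \eqref{profile}, the integrand is $v_1^2\mathbf 1_{\{c_1(s_0-r)>\kappa s_0\}}+O(1/T)$, except on a set of
times of length $O(T^{1/3}+\sup_{r\le s_0}|w_r|)$. Thus
$h(s_0,x_0)=\frac12v_1^2(1-\kappa/c_1)s_0+O(\sqrt T)$. This is the formula for $\CE^{z_1}(\pi^*)=-f_1(0,0)$.
By \eqref{profile}, $q_2(0,0)\to q_2^*\in(0,1)$, so $f_2(0,0)-f_1(0,0)=O(1)$. The other two formulas follow.

\paragraph{Step 6: proof of (c).} Here $s$ is of order $T$ and $x/s\to u$. By the symmetry, it suffices to
treat $u<0$, $u\ne-c_1$, for either sign of $\kappa$. The limits of $q_2$ and $b$ are given by \eqref{profile}.
By \eqref{heq}, with $G_r$ the one-dimensional heat kernel,
$$h_x(s,x)=\frac12\int_0^s\!\!\int G_r'(x-x')\,b^2(s-r,x')\,\rd x'\,\rd r .$$
We replace $b^2$ by $v_1^2\mathbf 1_{\{x'>-c_1(s-r)\}}$. This causes three errors.
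\begin{itemize}
\item The region $x'>0$ contributes an exponentially small amount, since $-x$ is of order $T$.
\item The remainder in \eqref{profile} contributes $O(T^{-1/2})$.
\item In $x'\le0$, both strips lie in a set $|\xi'|\le CT^{1/3}$, where $\xi'=x'+c_1(s-r)$. There
$|\xi-\xi'|$ is of order $T$, so $\int_0^s|G_r'(\xi-\xi'-c_1r)|\,\rd r=O(T^{-1/2})$. The strips therefore
contribute $O(T^{-1/6})$.
\end{itemize}
Consequently,
$$h_x(s,x)=\frac{v_1^2}2\int_0^sG_r(\xi-c_1r)\,\rd r+o(1).$$
If $u<-c_1$, the integral tends to $0$. If $-c_1<u<0$, the integrand concentrates within $O(\sqrt T)$ of
$r=\xi/c_1$, which is at a distance of order $T$ from both $0$ and $s$. The integral then tends to $1/c_1$.
Substituting into \eqref{heq} completes the proof. \qed

\end{appendices}

\end{document}
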